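\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algpseudocode}
\usepackage[hidelinks, bookmarks=false]{hyperref}

\title{\LARGE \bf A Data-Rate Theorem for Proportional Neuro-Impulsive Control of LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nxt}{next}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
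\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
A neuro-impulsive controller is an integrate-and-fire neuron whose spikes are proportional to the plant output. We determine how fast one such neuron can stabilize a linear time-invariant (LTI) plant when its gain is selected by a finite-state synapse that reads one of $M$ scale-invariant symbols per spike, such as the sign of the output. Consider a minimal plant $(A,B,C)$ of order $n$ with $CB=0$, and a resting inter-spike time $h$ outside a discrete set. The supremum of the achievable decay rates is $(h^{-1}\ln M-\tr A)/n$, where $M$ is capped at $2$ if $C$ has rank one. When this number is not positive, exponential stabilization is impossible. The signs of the output therefore suffice exactly when the resting firing rate exceeds $\tr A/\ln 2$. In contrast with the classical data-rate theorem, stable poles offset unstable ones. If $CB\neq0$, every decay rate is achievable. Stability is semi-global for output-driven firing and global for periodic firing. The results extend to all stabilizable and detectable multivariable plants, with the decay rate also limited by the hidden modes. A closed-form synapse is given for second-order plants.
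\end{abstract}

\section{Introduction}\label{sec:introduction}

Nervous systems act through brief events, and neuromorphic engineering builds devices that do the same \cite{mead,sepulchre}. Every event has a cost. A basic question about a spiking controller is therefore how many spikes a task requires, and how much each spike can accomplish.

Most stability guarantees for spiking controllers come from emulation: the neurons reproduce a continuous feedback that is known to work. With spikes of fixed amplitude, this gives practical stability for linear and nonlinear plants \cite{petri_emulation,eilers_neuronal,eilers_nonlinear,petri_robust}. Fernandez Lorden, Petri, Heemels, and Franci \cite{source} recently made the amplitude proportional to the output. They proved that one integrate-and-fire neuron then stabilizes, semi-globally and asymptotically, every single-input single-output (SISO) linear time-invariant (LTI) plant that admits a stabilizing static output feedback (SOF). They call the closed loop a \emph{neuro-impulsive control system (NICS)}.

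Emulation says little about the limits of this architecture. It inherits the SOF assumption, and it certifies stability only when the neuron fires fast enough to look continuous. In the example of \cite{source}, a neuron that fires 750 times more slowly at rest than the certified one still works in simulation. Emulation may also hide the advantages of spikes, as argued in \cite{eilers_nonlinear}. We ask how slowly a neuron with proportional spikes may fire, and which decay rate it can deliver at a given firing rate.

We keep the neuron of \cite{source} and give its synapse finitely many internal states, as is common in models of plasticity \cite{amit}. At each spike the synapse reads one of $M$ symbols, updates its state, and selects the gain. The symbol depends only on the direction of the output. For a scalar output it is the sign, and $M\le2$. The synapse stores no real number and does not measure inter-spike times.

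Our main result is an exact rate formula. Let the plant be minimal, with $CB=0$ and poles $\lambda_1,\dots,\lambda_n$, and let $h$ be the inter-spike time at rest. A decay rate $\gamma>0$ requires
\begin{equation}\label{eq:new}
\sum_{i=1}^n(\operatorname{Re}\lambda_i+\gamma)\le\frac{\ln M}{h},
\end{equation}
with $M$ capped at $2$ if $\rank C=1$. For all $h$ outside a discrete set, strict inequality is sufficient. We also treat $CB\ne0$ and non-minimal plants. In particular, one neuron that reads one sign per spike stabilizes every stabilizable and detectable plant, semi-globally and exponentially.

The closest result is the data-rate theorem \cite{nair,tatikonda,colonius}. When the input is determined by the symbols alone, the threshold for decay at rate $\gamma$ from a ball of initial states is
\begin{equation}\label{eq:old}
\sum_{i=1}^n\max(0,\operatorname{Re}\lambda_i+\gamma)\le\frac{\ln M}{h}.
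\end{equation}
Making the spikes proportional to the output removes the positive parts from \eqref{eq:old}. Necessity of \eqref{eq:new} follows from the volume argument of that literature. The work lies in sufficiency, because a sign sensor has no threshold that could be moved. The spikes must arrange the plant state so that almost every sign carries a full bit, and must then spread the contraction evenly over all directions.

Output feedback switched by an automaton goes back to Artstein \cite{artstein}. A general stabilization result with countably many automaton states is given in \cite{litsyn_general}, and criteria for planar plants in \cite{litsyn_planar}. These results are qualitative. The case $M=1$ is a gain schedule, the subject of Brockett's stabilization problem \cite{brockett_problem} and of \cite{aeyels,artstein_weiss}. Our treatment of $CB\neq0$ is essentially the nullification theorem of Artstein and Weiss \cite{artstein_weiss}. When $CB=0$, schedules cannot change the growth of volumes, so they fail whenever $\tr A\ge0$. We know of no earlier determination of the optimal rate for $M\ge2$.

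Section~\ref{sec:preliminaries} collects notation and known facts, and Section~\ref{sec:setup} defines the closed loop. Section~\ref{sec:impact} states the intermediate results, which Section~\ref{sec:main} combines into the main theorem and a design procedure. Section~\ref{sec:example} solves the second-order case explicitly, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $e_1,\dots,e_n$ for the standard basis. A \emph{cone} is a nonempty set that is invariant under multiplication by nonnegative scalars. A triple of matrices is \emph{minimal} if it is controllable and observable. A property is \emph{generic} if it holds outside a proper algebraic subset. Hybrid systems, with set-valued jump maps, and their solutions are understood as in \cite{goebel}.

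The group of real $n\times n$ matrices of determinant one is $\SL_n$. For a nondegenerate alternating form $\omega$ on $\R^n$, $n=2d$, the group preserving $\omega$ is $\Sp(\omega)$. In a \emph{symplectic basis}, $\omega(\x,\x')=\sum_{j=1}^d(x_jx'_{d+j}-x_{d+j}x'_j)$. For $n=2$ the two groups coincide. We use the following known facts.

\smallskip\noindent\emph{(F1)} \cite{brasch,davison} If $(F,B,C)$ is minimal, then $F-BKC$ is cyclic for generic $K$. If $(F,B,C)$ is minimal and $F$ is cyclic, then $(F,Bg,fC)$ is minimal for a generic column $g$ and row $f$.

\smallskip\noindent\emph{(F2)} \cite{mclaughlin} Let $n\ge2$. Suppose that a subgroup of $\SL_n$ is generated by groups of the form $\{I+\alpha v\ell:\alpha\in\R\}$, where $v$ is a column, $\ell$ is a row, and $\ell v=0$. If it has no invariant subspace other than $\{0\}$ and $\R^n$, then it is $\SL_n$ or a group $\Sp(\omega)$.

\smallskip\noindent\emph{(F3)} By Gaussian elimination, or the Bruhat decomposition \cite{steinberg}, every element of these groups is a product of a number of elementary matrices bounded in terms of $n$. For $\SL_n$ these are $I+te_ie_j^\top$, $i\neq j$. For $\Sp(\omega)$, in a symplectic basis, they are $I+te_i\,\omega(e_i,\cdot)$ and $I+t(e_i\,\omega(e_j,\cdot)+e_j\,\omega(e_i,\cdot))$, with $i\ne j$ and $\omega(e_i,e_j)=0$.

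\smallskip\noindent\emph{(F4)} For $n\ge2$, both groups are connected and transitive on nonzero rows. Their orthogonal elements (in a symplectic basis for $\Sp(\omega)$) are transitive on the unit sphere. For $n\ge3$, $\SL_n$ is transitive on pairs of independent vectors. By Witt's theorem, $\Sp(\omega)$ is transitive on the independent pairs $(a,a')$ with a given value of $\omega(a,a')$.

\section{Control system setup and problem statement}\label{sec:setup}

The plant is
\begin{equation}\label{eq:LTI}
\dot\x=A\x+Bu,\qquad y=C\x,
\end{equation}
with $\x\in\R^{n_x}$, $u\in\R^m$, and $y\in\R^p$.

\begin{assumption}[Stabilizability and detectability]\label{ass:plant}
The pair $(A,B)$ is stabilizable, the pair $(A,C)$ is detectable, and the transfer matrix of \eqref{eq:LTI} is not zero.
\end{assumption}

We use Kalman coordinates $\x=(\x^u,\hat\x,\x^o)$, in which
\begin{equation}\label{eq:kalman}
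A=\begin{bmatrix}A_u&0&0\\ *&\hat A&0\\ *&*&A_o\end{bmatrix},\qquad
B=\begin{bmatrix}0\\ \hat B\\ *\end{bmatrix},
\end{equation}
$C=[\,C_u\ \ \hat C\ \ 0\,]$, and $(\hat A,\hat B,\hat C)$ is minimal, of order $n\ge1$. The number $\sigma\coloneqq\tr\hat A$ is the sum of the poles of the transfer matrix. The eigenvalues of $A_u$ and $A_o$ are the \emph{hidden modes}. We denote their largest real part by $-\gamma_0<0$, and set $\gamma_0=\infty$ if there are none.

\begin{definition}[Finite-state synapse]\label{def:synapse}
A \emph{synapse with $M$ symbols} consists of a finite set $Q$ and, for each $q\in Q$ and $s\in\{1,\dots,M\}$, a closed cone $Y_{q,s}\subset\R^p$, a gain $K_{q,s}\in\R^{m\times p}$, and a successor $\nxt(q,s)\in Q$. For each $q$, the cones $Y_{q,1},\dots,Y_{q,M}$ cover $\R^p$.
\end{definition}

The closed loop has state $(\x,\xi,q)\in\R^{n_x}\times\R_{\ge0}\times Q$. While $\xi\le\Delta$, it flows according to
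\begin{subequations}\label{eq:NICS}
\begin{equation}\label{eq:flow}
\dot\x=A\x,\qquad\dot\xi=\nu\norm{C\x}+I_b,\qquad\dot q=0.
\end{equation}
When $\xi\ge\Delta$, the neuron fires. The synapse reads any $s$ such that $C\x\in Y_{q,s}$, and
\begin{equation}\label{eq:jump}
\begin{gathered}
\x^+=(I-BK_{q,s}C)\x,\\
\xi^+=0,\qquad q^+=\nxt(q,s).
\end{gathered}
\end{equation}
\end{subequations}
Here $\Delta>0$ is the threshold, $I_b>0$ the bias current, and $\nu\ge0$ the weight of the output drive. The NICS of \cite{source} is the case $m=p=M=|Q|=\nu=1$. The \emph{resting period} is
\[
h\coloneqq\Delta/I_b .
\]
Every flow lasts at most $h$, so maximal solutions jump infinitely often. For $\nu=0$ the firing is periodic.

\begin{definition}[Regular period]\label{def:regular}
A period $h>0$ is \emph{regular} if $(e^{\hat Ah},\hat B,\hat C)$ is minimal, $Ce^{Ah}B\neq0$, and $Ce^{-Ah}B\neq0$.
\end{definition}

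Sampling preserves minimality unless two poles differ by a nonzero multiple of $2\pi\mathrm{i}/h$, and $t\mapsto Ce^{At}B$ is a nonzero analytic function. Hence every bounded interval contains only finitely many periods that are not regular.

Given $h$ and $M$, the problem is to find the rates $\gamma>0$ for which some synapse and some $\beta>0$ give
\begin{equation}\label{eq:decay}
\norm{\x(t,i)}\le\beta e^{-\gamma t}\norm{\x(0,0)},\qquad(t,i)\in\dom\x,
\end{equation}
at least for small $\x(0,0)$. The estimate must hold for all initial values of $\xi$ and $q$, and for every choice of reading where cones overlap.

\begin{remark}
Cones can only tell apart the two halves of a line. The effective number of symbols is therefore $\Mb\coloneqq\min(M,2)$ if $\rank\hat C=1$, and $\Mb\coloneqq M$ if $\rank\hat C\ge2$.
\end{remark}

\section{Impact map analysis}\label{sec:impact}

Under periodic firing, the states $\x_k$ just before the spikes obey the impact map
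\begin{equation}\label{eq:impact}
\x_{k+1}=e^{Ah}(I-BK_kC)\x_k .
\end{equation}
We first study this map over a finite horizon.

\begin{definition}[Strategy]\label{def:strategy}
A \emph{strategy} of length $P\ge1$ assigns to each history of readings $(s_0,\dots,s_{k-1})$, $0\le k<P$, a list of $M$ closed cones covering $\R^p$ and a list of $M$ gains. Let $Y_k$ and $K_k$ be the entries of these lists selected by $s_k$. A \emph{run} is a sequence of readings together with a solution of \eqref{eq:impact} such that $C\x_k\in Y_k$ for all $k<P$. The strategy is \emph{$\gamma$-contracting} if $\norm{\x_P}\le e^{-\gamma Ph}\norm{\x_0}$ on every run.
\end{definition}

A step can use fewer than $M$ cones by repeating entries, and it can ignore the output by using the cone $\R^p$. Strategies can be concatenated, with the later one chosen according to earlier readings.

In Lemmas~\ref{lem:scalar}--\ref{lem:acquire}, the plant is minimal and $h$ is regular. We set $\rho\coloneqq e^{h\sigma/n}$. The first lemma reduces the gain to one scalar parameter.

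\begin{lemma}[Reduction to a scalar gain]\label{lem:scalar}
There are a gain $K_*$, a column $g$, a row $f$, and a minimal SISO triple $(F,b,c)$, with $F$ invertible, $c=fC$, and $cFb\neq0$, such that for all $\alpha\in\R$
\[
e^{Ah}\bigl(I-B(K_*+\alpha gf)C\bigr)=\rho F(I-\alpha bc).
\]
If $CB\neq0$, then $cb\neq0$. If $CB=0$, then $cb=0$, $cF^{-1}b\neq0$, and $\det F=1$.
\end{lemma}

We only use gains $K_*+\alpha gf$. Positive factors do not affect the readings, so Lemmas~\ref{lem:steer}--\ref{lem:acquire} are stated for the \emph{normalized state} $\rho^{-k}\x_k$. Its transition matrices over $L$ spikes form the set
\[
\W_L\coloneqq\{F(I-\alpha_{L-1}bc)\cdots F(I-\alpha_0bc):\alpha\in\R^L\}.
\]
Let $\W_0\coloneqq\{I\}$ and $\W\coloneqq\bigcup_L\W_L$. The two parts of the next lemma are cases of results in \cite{evans} and \cite{artstein_weiss}. We include a short joint proof.

\begin{lemma}[Steering]\label{lem:steer}
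If $CB=0$, then for all nonzero $v,v'\in\R^n$ there is a $\Phi\in\W$, of positive length, with $\Phi v=v'$. If $CB\neq0$, then $0\in\W$.
\end{lemma}

This settles the finite-horizon problem when $CB\neq0$. When $CB=0$, we have $n\ge2$ and every element of $\W$ preserves volume. The next lemma shows that a fixed number of spikes produces any prescribed element of a large group, however ill-conditioned that element is. The same two groups appear in Brockett's study of continuous-time feedback \cite{brockett_lie}.

\begin{lemma}[Assignment of the transition matrix]\label{lem:assign}
Let $CB=0$. There is a group $\Gamma$, equal either to $\SL_n$ with $n\ge3$ or to some $\Sp(\omega)$, such that $\W_l\subset\Gamma$ for every even $l$, and $\W_L=\Gamma$ for some even $L\ge2$.
\end{lemma}

We fix this $L$ and speak of the \emph{linear case} and the \emph{symplectic case}. The lemma lets us read the sign of any linear function of the state, but this costs a number of spikes proportional to $L$ for one bit. The next lemma extracts a full symbol at every spike, provided that the state is close to a known plane. Let $E$ be the $2\times n$ matrix with rows $c$ and $cF$ if $\rank C=1$, and with two independent rows of $C$ otherwise. In both cases $E$ has rank two.

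\begin{lemma}[One symbol per spike]\label{lem:bisect}
Let $CB=0$, $\Mb\ge2$, and $N\ge1$. Let $V=[\,v\ \ v'\,]$ be such that $EF^kV$ is invertible for $0\le k\le N$. There are an $\eta>0$ and a strategy of length $N+1$ with the following property. On every run from
\[
\x_0=a(v+\theta v'+z),\quad a>0,\quad|\theta|\le1,\quad\norm{z}\le\eta,
\]
the readings determine a $\hat\theta\in[-1,1]$ with $|\theta-\hat\theta|\le2\Mb^{-N}$.
\end{lemma}

We use Lemma~\ref{lem:assign} to flatten the state onto such a plane beforehand and to undo the distortion afterward. In the linear case, set $d\coloneqq1$. In the symplectic case, set $d\coloneqq n/2$ and use a symplectic basis. We write $x_j$ for the coordinates of $\x$. Given $w>0$, let $w_{d+1}\coloneqq1$ and $w_j\coloneqq w$ for all other $j\ge2$, and define
\[
\K_a\coloneqq\{\x:\ x_1>0,\ |x_j|\le aw_jx_1\text{ for }j\ge2\}.
\]

\begin{lemma}[Estimation of one ratio]\label{lem:ratio}
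Let $CB=0$ and $\Mb\ge2$, let $N\ge3$ be odd, and set $\delta\coloneqq4\Mb^{-N}$. There is a $w\in(0,1/n]$ such that the following holds for every $j>d$ and every map $G:\R\to\Gamma$. There is a strategy of length $N+1+2L$ whose readings, on any run from $\x\in\K_2$, determine a number $t$ with
\[
|t|\le2w_j,\qquad|x_j-tx_1|\le\delta w_jx_1,
\]
and whose final normalized state is $G(t)\x$.
\end{lemma}

The overhead $2L+1$ does not depend on $N$, which is why no rate is lost in the limit. As in zooming quantizers \cite{brockett_liberzon}, a preliminary phase is needed to capture the state. Here only its direction has to be captured, so the phase has a fixed length.

\begin{lemma}[Acquisition]\label{lem:acquire}
Let $CB=0$, $\Mb\ge2$, and $w>0$. There is a strategy for which every run from a nonzero state ends in $\K_1$.
\end{lemma}

The last lemma holds for any plant, minimal or not. It will absorb the hidden modes and the variation of the firing times.

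\begin{lemma}[Perturbed runs]\label{lem:robust}
Consider a $\gamma$-contracting strategy of length $P$, and let $\gamma'<\gamma$. There is a $\Lambda>0$ such that, whenever readings and states satisfy
\[
\x_{k+1}=e^{Ah}(I-BK_kC)\x_k+\mathbf d_k,\quad C\x_k+\mathbf n_k\in Y_k
\]
with $\norm{\mathbf d_k},\norm{\mathbf n_k}\le\varepsilon$ for all $k<P$, we have
\[
\norm{\x_P}\le e^{-\gamma'Ph}\norm{\x_0}+\Lambda\varepsilon .
\]
\end{lemma}

\section{Optimal decay rate of NICSs}\label{sec:main}

Define $\gamma^*\coloneqq\min(\gamma_0,\hat\gamma)$, where
\begin{equation}\label{eq:gamma}
\hat\gamma\coloneqq
\begin{cases}
\dfrac1n\Bigl(\dfrac{\ln\Mb}{h}-\sigma\Bigr)&\text{if }CB=0,\\[2mm]
\infty&\text{if }CB\neq0.
\end{cases}
\end{equation}

\begin{theorem}[Data-rate theorem for proportional spikes]\label{thm:main}
Let Assumption~\ref{ass:plant} hold, and let $M\ge1$ and $h>0$.

(a) If $h$ is regular and $0<\gamma<\gamma^*$, there are a synapse with $M$ symbols and constants $\beta,r>0$ with the following property. For all $\nu\ge0$ and $I_b>0$, with $\Delta=hI_b$, every solution of \eqref{eq:NICS} with $\nu\norm{\x(0,0)}\le rI_b$ satisfies \eqref{eq:decay} and has all its inter-spike times in $[h/2,h]$.

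(b) Suppose that, for some synapse with $M$ symbols, some $\nu\ge0$, and some $I_b>0$, with $\Delta=hI_b$, there are $\beta>0$ and $\gamma\ge0$ such that \eqref{eq:decay} holds for all solutions with $\x(0,0)$ in a neighborhood of $0$. Then $\gamma\le\gamma^*$.
\end{theorem}

\begin{proof}
Steps 1--3 prove (a), and Step 4 proves (b).

\emph{Step 1: the minimal part.} We show that $(\hat A,\hat B,\hat C)$ has a $\gamma'$-contracting strategy for every $\gamma'<\hat\gamma$, and omit the hats on its matrices and state. If $CB\ne0$, this follows from $0\in\W$. If $CB=0$ and $\Mb=1$, then $I\in\W_L$ gives $\x_L=\rho^L\x_0=e^{-\hat\gamma Lh}\x_0$.

Now let $CB=0$ and $\Mb\ge2$. Take $N$, $\delta$, and $w$ as in Lemma~\ref{lem:ratio}, and note that $\delta<1$. For $j>d$, let $S_j(t)$ be the shear that replaces $x_j$ by $x_j-tx_1$. In the symplectic case with $j>d+1$, it also replaces $x_{d+1}$ by $x_{d+1}-tx_{j-d}$. In the symplectic case, $S_j(t)$ thus subtracts a symmetric matrix times $(x_1,\dots,x_d)^\top$ from $(x_{d+1},\dots,x_n)^\top$. Hence $S_j(t)\in\Gamma$ in both cases. The matrix
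\[
Z\coloneqq\diag\bigl(\delta^{(n-d)/n}I_d,\ \delta^{-d/n}I_{n-d}\bigr)
\]
also belongs to $\Gamma$.

A \emph{round} applies Lemma~\ref{lem:ratio} for $j=n,n-1,\dots,d+1$, in this order. It uses $G=S_j$ for $j>d+1$ and $G=ZS_{d+1}$ for the last index. Its length is
\[
R\coloneqq(n-d)(N+1+2L).
\]
Suppose that a round starts in $\K_1$. The shears leave $x_1,\dots,x_d$ unchanged. Before the last index is treated, they change $x_{d+1}$ by at most $2(d-1)w^2x_1\le x_1$ in total. The normalized state therefore stays in $\K_2$, and each use of the lemma is valid. After the last shear, $|x_j|\le\delta w_jx_1$ for all $j>d$. The matrix $Z$ multiplies $x_j/x_1$ by $1/\delta$ for $j>d$ and leaves it unchanged for $j\le d$. Thus the round ends in $\K_1$, and it multiplies $x_1$ by exactly $\delta^{(n-d)/n}$.

Apply Lemma~\ref{lem:acquire}, whose strategy has some length $P_0$, followed by $J$ rounds. On $\K_1$, the norm is at most a constant times $x_1$. With $P=P_0+JR$, the actual state satisfies
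\[
\norm{\x_P}\le c_0\,\rho^P\delta^{J(n-d)/n}\norm{\x_0},
\]
where $c_0$ does not depend on $J$. Write this factor as $e^{-\gamma_JPh}$. Then
\begin{equation}\label{eq:limit}
\lim_{J\to\infty}\gamma_J=\frac{N\ln\Mb-\ln4}{nh\,(N+1+2L)}-\frac\sigma n .
\end{equation}
Since $L$ is fixed, the right-hand side tends to $\hat\gamma$ as $N\to\infty$. It suffices to choose $N$ large and then $J$ large.

\emph{Step 2: hidden modes.} Fix $\gamma<\gamma_a<\gamma_b<\gamma_c<\gamma^*$. Take a $\gamma_c$-contracting strategy of length $P$ for the minimal part, and apply it repeatedly to the whole plant. By \eqref{eq:kalman}, $\x^u_k=e^{A_ukh}\x^u_0$. The component $\hat\x$ follows a perturbed run, with perturbations bounded by a constant times $\norm{\x^u_k}$. Lemma~\ref{lem:robust} and the triangular structure give, uniformly over runs,
\begin{align*}
\norm{\hat\x_{(j+1)P}}&\le e^{-\gamma_bPh}\norm{\hat\x_{jP}}+O(\norm{\x^u_{jP}}),\\
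\x^o_{(j+1)P}&=e^{A_oPh}\x^o_{jP}+O(\norm{\x^u_{jP}}+\norm{\hat\x_{jP}}).
\end{align*}
Both $e^{A_ut}$ and $e^{A_ot}$ are $O(e^{-\gamma_bt})$. Summing the two recursions gives
\[
\norm{\x_{jP}}=O\bigl((1+j)^2e^{-\gamma_bjPh}\bigr)\norm{\x_0}.
\]
Sufficiently many repetitions therefore form a $\gamma_a$-contracting strategy for the whole plant. From now on, $P$ denotes its length.

\emph{Step 3: the neuron.} Let $Q$ be the set of histories of length less than $P$, with the cones and gains of this strategy. The successor map appends the new reading, and returns to the empty history after $P$ readings. A \emph{cycle} starts just before a spike at which $q$ is the empty history, and ends just before the next such spike.

Flows last at most $h$ and there are finitely many gains. So there is a $c_1\ge1$, independent of $\nu$ and $I_b$, such that $\norm{\x}$ grows at most by the factor $c_1$ on any part of a solution with at most $P$ jumps.

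Consider a cycle that starts at $\x_0$, with $\nu\norm{\x_0}\le r_1I_b$. Each inter-spike time $T_k$ in it satisfies $I_bT_k+\nu\int\norm{y}\,dt=hI_b$, where the integral is over the corresponding flow. Hence
\[
0\le h-T_k\le hc_1\norm{C}r_1 .
\]
The cycle is a perturbed run with $\mathbf n_k=0$ and
\[
\mathbf d_k=(e^{AT_k}-e^{Ah})(I-BK_kC)\x_k=O(r_1\norm{\x_0}).
\]
Apply Lemma~\ref{lem:robust} with a rate in $(\gamma,\gamma_a)$. For small $r_1$, we obtain $T_k\ge h/2$ and $\norm{\x_P}\le e^{-\gamma Ph}\norm{\x_0}$. In particular, the next cycle satisfies the same smallness condition.

Set $r\coloneqq r_1/c_1$. From any initial $\xi$ and $q$, the first cycle starts after fewer than $P$ jumps, by time $Ph$, with norm at most $c_1\norm{\x(0,0)}$. The bound on $h-T_k$ also holds on this initial part. During cycle number $j\ge0$, we have $t\le(j+2)Ph$ and $\norm{\x}\le c_1^2e^{-\gamma jPh}\norm{\x(0,0)}$. This gives \eqref{eq:decay} with $\beta=c_1^2e^{2\gamma Ph}$.

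\emph{Step 4: the converse.} The component $\x^u$ is not affected by spikes. A solution that starts at $(0,0,\x^o)$ has zero output and follows $e^{A_ot}\x^o$. Hence $\gamma\le\gamma_0$.

It remains to prove $\gamma\le\hat\gamma$ when $CB=0$. For initial states $(0,\hat\x,0)$, the component $\hat\x$ evolves as the closed loop of the minimal part. We may therefore assume that the plant is minimal. For each $q$, select at most $\Mb$ symbols whose cones cover the range of $C$. We consider only solutions that use these symbols.

Fix $q_0\in Q$, $k\ge1$, and $\x$ with $\norm{\x}\le1$. For small $\varepsilon>0$, take a maximal solution from $(\varepsilon\x,0,q_0)$. By \eqref{eq:decay}, its output is $O(\varepsilon)$, so its first $k$ flow times tend to $h$ as $\varepsilon\to0$. Along a subsequence, its first $k$ readings form a fixed word $\mathbf s$. Dividing \eqref{eq:decay} by $\varepsilon$ and passing to the limit gives
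\[
\norm{\Phi_{\mathbf s}\x}\le\beta e^{-\gamma kh},
\]
where $\Phi_{\mathbf s}$ is a product of $k$ matrices $(I-BKC)e^{Ah}$ determined by $\mathbf s$. Since $\det(I-BKC)=\det(I-KCB)=1$, we have $\det\Phi_{\mathbf s}=e^{kh\sigma}$.

The unit ball is thus covered by at most $\Mb^k$ preimages of the ball of radius $\beta e^{-\gamma kh}$ under such matrices. Comparing volumes,
\[
1\le\Mb^k\,e^{-kh\sigma}\beta^ne^{-n\gamma kh}.
\]
Letting $k\to\infty$ gives $\gamma\le\hat\gamma$.
\end{proof}

For $\nu=0$, part (a) is global. For $\nu>0$ it is semi-global at a fixed resting rate, since scaling $I_b$ and $\Delta$ together enlarges the basin without changing $h$ or the synapse. The value $\gamma^*$ does not depend on $\nu$. Whatever the output drive does for large transients, it does not improve the optimal exponent.

\begin{corollary}[Minimum firing rate]\label{cor:rate}
Let Assumption~\ref{ass:plant} hold, let $M\ge2$, and let $h=\Delta/I_b$ be regular. If $CB\neq0$, some synapse with $M$ symbols makes \eqref{eq:decay} hold near the origin with $\gamma>0$. If $CB=0$, such a synapse exists if and only if
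\[
\frac{I_b}{\Delta}>\frac{\sigma}{\ln\Mb}.
\]
\end{corollary}
\begin{proof}
Since $\gamma_0>0$, these are the cases in which $\gamma^*>0$.
\end{proof}

\begin{remark}
In \cite{source}, the threshold $\Delta$ is prescribed and $I_b$ is free. That form of semi-global stability also follows. Fix $M=2$ and a small regular $h$, so that $\gamma^*>0$. A synapse that counts spikes and uses gain zero at all but every $k$th one turns the threshold $\Delta$ into $k\Delta$. With $\nu=1$ and $I_b=k\Delta/h$, the basin then contains the ball of radius $rk\Delta/h$.
\end{remark}

\begin{remark}
For a minimal plant with $CB=0$, the bound \eqref{eq:new}, with $M$ not capped, holds for a much larger class of controllers. Allow any sensor with $M$ values and unlimited memory. Let the readings so far determine the next firing time and a Borel amplitude law $\x^+=\x+B\varphi(C\x)$, with at most $t/h+O(1)$ spikes in $[0,t]$, uniformly over solutions. Each jump translates every fiber of $C$ within itself, so it is a volume-preserving bijection. At time $t$, the state is the image of $\x(0,0)$ under one of at most $M^{t/h+O(1)}$ bijections, each multiplying volumes by $e^{\sigma t}$. The covering argument of Step 4 then applies. Bursts, nonlinear amplitudes, and infinite memory therefore cannot beat \eqref{eq:new}.
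\end{remark}

Fig.~\ref{fig:algo} summarizes the construction in the main case.

\begin{figure}
\noindent\hrule\smallskip
\begin{algorithmic}[1]
\Require A minimal plant with $CB=0$, $\Mb\ge2$, a regular $h$, a rate $0<\gamma<\gamma^*$, and a bound $X$ on $\norm{\x(0,0)}$.
\State Find $(F,b,c)$, $\Gamma$, and $L$ (Lemmas~\ref{lem:scalar} and \ref{lem:assign}).
\State Choose an odd $N\ge3$ for which \eqref{eq:limit} exceeds $\gamma$.
\State Build a round (Lemma~\ref{lem:ratio}) and the acquisition phase (Lemma~\ref{lem:acquire}).
\State Choose $J$ with $\gamma_J>\gamma$.
\State Let the synapse repeat the acquisition phase followed by $J$ rounds.
\State Find $r$ as in Step 3, choose $I_b>\nu X/r$, and set $\Delta=hI_b$.
\end{algorithmic}
\smallskip\noindent\hrule
\caption{Design of a NICS with a prescribed resting period and decay rate.}
\label{fig:algo}
\end{figure}

\section{Example}\label{sec:example}

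For second-order plants, the limit can be approached by a synapse in closed form. Consider a minimal SISO plant with $n=2$ and $CB=0$. Take $\nu=0$, and let $h$ be such that $m_1\coloneqq Ce^{Ah}B\neq0$. With scalar gains $\alpha_k$, the Cayley--Hamilton theorem turns \eqref{eq:impact} into
\[
y_{k+1}=(\tr e^{Ah}-m_1\alpha_k)\,y_k-e^{h\sigma}y_{k-1}.
\]
Let $s_k\in\{-1,1\}$ be the sign of $y_k$, with either value allowed at zero, and let $\mu\coloneqq(e^{h\sigma}/2)^{1/2}$. We use
\begin{equation}\label{eq:rule}
\alpha_k=\frac{\tr e^{Ah}-\mu\,s_{k-1}(2s_k+s_{k-2})}{m_1}.
\end{equation}
Every $P$th spike is a \emph{restart}, at which $s_{k-2}$ is replaced by $-s_k$ in \eqref{eq:rule}. The synapse stores two signs and a counter, so it has $4P$ states. The stored signs are correct after two spikes.

Set $r_k\coloneqq|y_k|/\mu^k$ and $\epsilon_k\coloneqq s_ks_{k-2}$. When $k$ is not a restart, the recursion becomes
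\[
2r_k-\epsilon_{k+1}r_{k+1}=2r_{k-1}-\epsilon_kr_k .
\]
At a restart, the right-hand side is instead $H\coloneqq2r_{k-1}+r_k$. The left-hand side therefore keeps the value $H$ until the next restart, and
\[
r_{k+1}=|2r_k-H|.
\]
This is the inverted tent map of $[0,H]$, whose entropy is one bit per spike. At the restart, $r_k\le H$, so the following values also stay in $[0,H]$. The next value of $H$ is thus at most $3H$, and $|y_k|=O(3^{k/P}\mu^k)\norm{\x_0}$. The state is a linear function of $y_k=C\x_k$ and $y_{k-1}=Ce^{-Ah}\x_k$. Hence \eqref{eq:decay} holds globally with
\[
\gamma=\frac12\Bigl(\frac{\ln2}{h}-\sigma\Bigr)-\frac{\ln3}{Ph}=\gamma^*-\frac{\ln 3}{Ph}.
\]

For the undamped inverted pendulum $\ddot y=y+u$, we have $\sigma=0$, $m_1=\sinh h$, and $\tr e^{Ah}=2\cosh h$. With $P=4$, the bound on the output shrinks by the factor $3/4$ every four spikes, for every $h>0$. No constant gain and no gain schedule stabilizes this plant exponentially, because every impact matrix has determinant one. A controller whose input is determined by one bit per period needs $h<\ln2$, by \eqref{eq:old}. Signs and proportional spikes together work at every firing rate, although the overshoot grows with $h$.

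The pendulum with a motor studied in \cite{source} has $n=3$, $CB=0$, and $\sigma=-4$. Theorem~\ref{thm:main}(b) with $M=1$ limits every constant gain to the rate $4/3$, whatever $\Delta$ and $I_b$ are. With signs, the supremum at a regular period is $(4+h^{-1}\ln2)/3$.

\section{Conclusion}\label{sec:conclusion}

We have found the optimal decay rate of a neuron with proportional spikes and a finite-state synapse, for every stabilizable and detectable LTI plant and every regular resting period. When $CB=0$, stabilization from signs requires a firing rate above the sum of all the poles divided by $\ln2$, and any regular rate above that value suffices.

At the exceptional periods we have proved only the upper bound. The construction uses a model of the plant and ideal impulses of unrestricted amplitude. We have not bounded the gains, the number of synaptic states, or the overshoot, and all three may become very large as $\gamma$ approaches $\gamma^*$. The optimal rate under a bound on any of these quantities remains to be found. It would also be useful to have a synapse as simple as \eqref{eq:rule} in every dimension.

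\appendix
\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
The triple $(e^{Ah},e^{Ah}B,C)$ is minimal. By (F1), there is an arbitrarily small $K_*$ for which $F\coloneqq\rho^{-1}e^{Ah}(I-BK_*C)$ is cyclic. Take it so small that $I-BK_*C$ is invertible and, if $CB\neq0$, that $C(I-BK_*C)^{-1}B\neq0$.

Set $b\coloneqq(I-BK_*C)^{-1}Bg$ and $c\coloneqq fC$. Then $\rho Fb=e^{Ah}Bg$, which gives the stated identity. Output feedback preserves minimality, so by (F1) the triple $(F,Fb,c)$ is minimal for generic $(g,f)$. Since $F$ is invertible, so is $(F,b,c)$. Generically we also have $\rho\,cFb=fCe^{Ah}Bg\neq0$, and $cb\ne0$ if $CB\neq0$.

If $CB=0$, then $I-BK_*C$ has determinant one and inverse $I+BK_*C$. Hence $\det F=1$, $b=Bg$, $cb=0$, and $cF^{-1}b=\rho fCe^{-Ah}Bg$, which is generically nonzero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Let $v\neq0$. The target is $v'\neq0$ if $cb=0$, and $v'=0$ if $cb\neq0$. By observability and invertibility of $F$, after adding zero gains at the start we may assume $cv\neq0$. If $cb=0$, after adding zero gains at the end we may also assume $cF^{-1}v'\neq0$.

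Consider $\x_{k+1}=F(\x_k+bu_k)$ and $y_k=c\x_k$. Let $\mathcal U$ be the affine space of inputs $(u_0,\dots,u_{2n-1})$ that steer $v$ to $v'$. By controllability, $\mathcal U$ is nonempty, and any $n$ consecutive inputs can compensate for a change in another one. We claim that no $y_k$, $0\le k<2n$, vanishes identically on $\mathcal U$.

We have $y_0=cv\neq0$. For $1\le k\le n$, change $u_{k-1}$ and compensate with $u_k,\dots,u_{k+n-1}$. This changes $y_k$, since $cFb\neq0$. For $k>n$, use
\[
y_k=cF^{k-2n}v'-\sum_{j=k}^{2n-1}cF^{k-j}b\,u_j,
\]
and compensate with $u_0,\dots,u_{n-1}$. If $cb\neq0$, changing $u_k$ changes $y_k$. If $cb=0$, then $y_{2n-1}=cF^{-1}v'\neq0$, and for $k<2n-1$ changing $u_{k+1}$ changes $y_k$, since $cF^{-1}b\neq0$.

Finitely many proper affine subspaces cannot cover $\mathcal U$. So some input in $\mathcal U$ has all $y_k\neq0$, and the gains $\alpha_k=-u_k/y_k$ realize it. This proves the first assertion. If $cb\neq0$, it shows that any vector can be sent to zero. Doing so for a nonzero vector in the range of $\Phi\in\W$ lowers the rank of the product. After at most $n$ repetitions, the product is zero.
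\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:assign}]
\emph{The group.} Set $b_k\coloneqq F^{-k}b$ and $c_k\coloneqq cF^k$. Let $\Gamma$ be generated by the matrices $I+\alpha b_kc_k$, with $\alpha\in\R$ and $k\in\mathbb Z$. Then $F$ normalizes $\Gamma$, and $\W_l\subset F^l\Gamma$.

On a nonzero invariant subspace, some $c_k$ does not vanish, by observability. The subspace then contains $b_k$. Since $c_{k+1}b_k=cFb\neq0$, it contains $b_{k+1}$, and so on. By controllability, it is $\R^n$. By (F2), $\Gamma$ is $\SL_n$ or $\Sp(\omega)$, and we count $n=2$ as symplectic.

In the linear case, $F\in\Gamma$. In the symplectic case, the form $\omega(F\cdot,F\cdot)$ is $\Gamma$-invariant and is therefore a multiple of $\omega$. As $\det F=1$, the multiple is $\pm1$, so $F^2\in\Gamma$. In both cases, $\W_l\subset\Gamma$ for even $l$.

For $v\neq0$, let $U_v\coloneqq\{I+v\ell:\ell v=0\}\cap\Gamma$. We first show that
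\begin{equation}\label{eq:coset}
GU_b\subset\W_l\quad\text{for some $l$ and some $G\in\W_l$}.
\end{equation}
In the symplectic case, $U_b$ is one-dimensional and equals $\{I-\alpha bc:\alpha\in\R\}$, so $G=F$ and $l=1$ work.

\emph{Proof of \eqref{eq:coset} in the linear case.} The span of the matrices $\Psi^{-1}bc\Psi$, $\Psi\in\W$, is mapped into itself, hence onto itself, by $X\mapsto\Theta^{-1}X\Theta$ for each $\Theta\in\W$. The group generated by $\W$ contains $\Gamma=\SL_n$, which acts irreducibly on traceless matrices. So the span consists of all traceless matrices.

Let $\Phi=\Phi(\alpha)\in\W_l$, and let $\Phi_k$ be the product of its first $k$ steps. Since $(bc)^2=0$,
\[
\Phi^{-1}\frac{\partial\Phi}{\partial\alpha_k}=-\Phi_k^{-1}bc\,\Phi_k .
\]
Suppose that these matrices span a proper subspace $\mathcal S$ of the traceless matrices. Choose $\Psi\in\W$ with $\Psi^{-1}bc\Psi\notin\Phi\mathcal S\Phi^{-1}$. The longer product $F\Psi\Phi$ then has a strictly larger span. After finitely many extensions, the map from gains to $\SL_n$ is a submersion at some point. Hence some $\W_l$ has an interior point relative to $\SL_n$. Multiplying on the left by a matrix from Lemma~\ref{lem:steer}, we obtain an interior point $\Psi_*$ of some $\W_{l'}$, $l'\ge1$, with $\Psi_*b=b$.

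Next, for every $z\notin\R b$ there is a $\Psi\in\W_{l'}$ with
\begin{equation}\label{eq:separate}
\Psi b=b,\qquad c\Psi z\neq0.
\end{equation}
If $c\Psi_*z\neq0$, take $\Psi=\Psi_*$. Otherwise $b$ and $\Psi_*z$ are independent vectors in $\ker c$. Choose $a$ with $ca\neq0$, and a row $\ell$ with $\ell a=\ell b=0$ and $\ell\Psi_*z=1$. Then $\Psi=(I+\varepsilon a\ell)\Psi_*$ works for small $\varepsilon\neq0$.

Set $G_0\coloneqq I$. For $j=1,\dots,n-2$, choose $z\notin\R b$ in the common kernel of $cG_0,\dots,cG_{j-1}$. Apply \eqref{eq:separate} to $G_{j-1}z$ to get $\Psi_j$, and set $G_j\coloneqq\Psi_jG_{j-1}$. Every $G_j$ fixes $b$. The rows $cG_0,\dots,cG_{n-2}$ are independent, so they form a basis of the rows that annihilate $b$.

Multiplying an element of $\W_l$, $l\ge1$, on the right by $I-\alpha bc$ only changes its first gain. Therefore the matrices
\begin{multline*}
F(I-\alpha_{n-2}bc)\Psi_{n-2}\cdots(I-\alpha_1bc)\Psi_1(I-\alpha_0bc)\\
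=FG_{n-2}\Bigl(I-b\sum_{j=0}^{n-2}\alpha_jcG_j\Bigr)
\end{multline*}
all belong to one set $\W_l$. They fill $FG_{n-2}U_b$, which proves \eqref{eq:coset}.

\emph{Conclusion.} Given $v\ne0$, choose $\Theta\in\W$ with $\Theta v=b$. Since $\Theta$ normalizes $\Gamma$, we have $G\Theta U_v=GU_b\Theta$. So \eqref{eq:coset} also holds for $U_v$, with $G^v\coloneqq G\Theta$ and another length.

There is a fixed list $v_1,\dots,v_J$ such that $\Gamma=U_{v_J}\cdots U_{v_1}$. Indeed, each elementary matrix in (F3) lies in some $U_{e_i}$ or in some $U_{e_i+e_j}U_{e_i}U_{e_j}$, and it suffices to repeat the list of all these factors sufficiently often.

Set $H_0\coloneqq I$ and $H_j\coloneqq G^{v}H_{j-1}$, where $v=H_{j-1}v_j$. Then $H_jU_{v_j}=G^vU_vH_{j-1}$. By induction, $H_jU_{v_j}\cdots U_{v_1}$ lies in a single set $\W_{l_j}$. Thus $H_J\Gamma\subset\W_{l_J}$. After appending a zero gain if necessary, we have $H\Gamma\subset\W_L$ with $L$ even and $H\in\W_L\subset\Gamma$. Hence $\W_L=\Gamma$.
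\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bisect}]
We construct nested intervals $\mathcal I_0=[-1,1]\supset\dots\supset\mathcal I_N$. The reading at step $0$ is not used. For $1\le k\le N$, points $\tau_1<\dots<\tau_{\Mb-1}$ divide $\mathcal I_{k-1}$ into parts of relative length at most $(3/2)^{1/N}/\Mb$. The reading at step $k$ selects one part as $\mathcal I_k$. Thus $\mathcal I_N$ has length at most $3\Mb^{-N}$.

Let $\Phi_k$ be the normalized transition matrix of the first $k$ steps, which is determined by the earlier readings. We arrange that each division point $\tau$ used at step $k$ has a row $f_\tau$ with
\begin{equation}\label{eq:threshold}
f_\tau C\Phi_kV=[\,-\tau\ \ \ 1\,].
\end{equation}
If $\rank C\ge2$, take all $\alpha_k=0$. Then $C\Phi_kV=CF^kV$ has rank two, so $f_\tau$ exists for every $\tau$.

If $\rank C=1$, there is one division point per step, and we place it with the previous gain. For $j\le N$, the determinant $D_j\coloneqq\det(E\Phi_jV)$ is a polynomial in $\alpha_0,\dots,\alpha_{j-1}$ that is nonzero at the origin. Suppose that $k<N$, and that $\alpha_0,\dots,\alpha_{k-1}$ have been chosen so that each $D_j$ is still a nonzero polynomial in the remaining gains. All but finitely many values of $\alpha_k$ preserve this property. Moreover $D_k\neq0$, so the rows $\ell\coloneqq c\Phi_kV$ and $\ell'\coloneqq cF\Phi_kV$ are independent. We have
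\[
c\Phi_{k+1}V=\ell'-\alpha_k(cFb)\,\ell\neq0 .
\]
This row is a nonzero multiple of $[\,-\tau\ \ 1\,]$ when
\[
\alpha_k=\frac{\ell'\,(1,\tau)^\top}{(cFb)\,\ell\,(1,\tau)^\top}.
\]
The right-hand side is an injective function of $\tau$, defined except at one point at most. Only finitely many $\tau$ are therefore excluded, and we can choose $\tau$ as close to the midpoint of $\mathcal I_k$ as required. A multiple of $f$ then satisfies \eqref{eq:threshold} at step $k+1$. Finally, set $\alpha_N=0$.

In both cases, the cone that selects part number $s$ is
\[
\{y:\ f_{\tau_{s-1}}y\ge0,\ f_{\tau_s}y\le0\},
\]
where the first condition is omitted for $s=1$ and the second for $s=\Mb$. These cones cover $\R^p$: take the first $s$ with $f_{\tau_s}y\le0$, or $s=\Mb$ if there is none.

By \eqref{eq:threshold}, $f_\tau C\Phi_k\x_0=a(\theta-\tau+f_\tau C\Phi_kz)$. Only finitely many rows $f_\tau C\Phi_k$ occur in the strategy. Choose $\eta$ so that $|f_\tau C\Phi_kz|\le\frac12\Mb^{-N}$ for all of them whenever $\norm{z}\le\eta$. Each endpoint of $\mathcal I_N$ is either $\pm1$ or a division point that was tested in the run. Hence $\theta$ is within $\frac12\Mb^{-N}$ of $\mathcal I_N$, and the midpoint $\hat\theta$ of $\mathcal I_N$ has the required accuracy.
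\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Fix $j>d$. We first find $H\in\Gamma$ such that $EF^kH[\,e_1\ \ e_j\,]$ is invertible for $0\le k\le N$. The determinants are analytic functions on the connected group $\Gamma$, so it suffices to show that none vanishes identically. Write $E'\coloneqq EF^k$, which has rank two. The claim is immediate for $n=2$, and it follows from (F4) in the linear case.

In the symplectic case with $n\ge4$, the $\omega$-orthogonal complement of $\ker E'$ is a proper subspace. Choose $a$ outside it, and $a'$, such that $E'[\,a\ \ a'\,]$ is invertible. By adding an element of $\ker E'$ to $a'$, we can make $\omega(a,a')=\omega(e_1,e_j)$ without changing that matrix. By (F4), some element of $\Gamma$ maps $(e_1,e_j)$ to $(a,a')$.

Now set $v\coloneqq He_1$ and $v'\coloneqq2w_jHe_j$, and take $\eta$ from Lemma~\ref{lem:bisect}. For $\x\in\K_2$, let $\theta\coloneqq x_j/(2w_jx_1)\in[-1,1]$. We need an $H'\in\Gamma$ such that, for all $\x\in\K_2$,
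\begin{equation}\label{eq:flatten}
H'\x=a(v+\theta v'+z),\qquad a>0,\quad\norm{z}\le\eta .
\end{equation}

Consider first the symplectic case with $j=d+1$. Here $w_j=1$, so $H$, $v$, $v'$, and $\eta$ do not depend on $w$. Take $H'=H$. Then $a=x_1$ and $z=\sum_{i\neq1,j}(x_i/x_1)He_i=O(w)$, so \eqref{eq:flatten} holds for a sufficiently small $w\le1/n$. This fixes $w$. In the linear case, take $w=1/n$.

In all remaining cases, for every $\lambda\ge1$ the group $\Gamma$ contains a diagonal matrix $D_\lambda$ with entries $\lambda$ at positions $1$ and $j$, and entries in $(0,1]$ elsewhere. In the linear case, the other entries are $\lambda^{-2/(n-2)}$. In the symplectic case, they are $1/\lambda$ at positions $d+1$ and $j-d$, and $1$ elsewhere. With $H'=HD_\lambda$, we have $a=\lambda x_1$ and $z=O(1/\lambda)$ uniformly on $\K_2$. So \eqref{eq:flatten} holds for large $\lambda$.

The strategy applies $H'$ in $L$ steps and then runs Lemma~\ref{lem:bisect} for $N+1$ steps. The number $t\coloneqq2w_j\hat\theta$ satisfies both bounds. Since $N+1$ is even, the transition matrix $\Phi$ of all the steps so far lies in $\Gamma$, and it is determined by the readings. The last $L$ steps apply $G(t)\Phi^{-1}$.
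\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acquire}]
Given a nonzero row $\ell$, choose $H\in\Gamma$ with $cH=\ell$. Apply $H$ and then $H^{-1}$, each in $L$ steps, and read the sign of $fy$ at the first step of the second block. This reads the sign of $\ell\x$ and restores the normalized state.

Do this for every $\ell$ in a finite $\varepsilon$-net of the unit rows. Unit vectors $\x,\x'$ compatible with the same readings satisfy $\norm{\x-\x'}\le2\varepsilon$. Otherwise, a row within $\varepsilon$ of $(\x-\x')^\top/\norm{\x-\x'}$ would be strictly positive on $\x$ and strictly negative on $\x'$.

Finally, apply an orthogonal element of $\Gamma$ that maps one compatible unit vector to $e_1$, or the identity if there is none. Since $e_1$ is interior to $\K_1$, a sufficiently small $\varepsilon$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
If the assertion fails, then for every integer $i$ there is a perturbed run, with bound $\varepsilon_i$, such that
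\[
\norm{\x_P}>e^{-\gamma'Ph}\norm{\x_0}+i\varepsilon_i .
\]
Then $\x_0$ and $\varepsilon_i$ are not both zero, and by homogeneity we may assume $\norm{\x_0}+\varepsilon_i=1$. The states $\x_P$ are then bounded, so $\varepsilon_i\to0$. Along a subsequence, the readings are constant and $\x_0$ converges to a unit vector. Since the cones are closed, the limit is an unperturbed run. It satisfies $\norm{\x_P}\ge e^{-\gamma'Ph}>e^{-\gamma Ph}$, a contradiction.
\end{proof}

\end{document}
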